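# Asymptotically sharp hysteresis widths for global attitude tracking with the quaternion logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wide the hysteresis must be in the quaternion-logarithm tracking controller of Espíndola-López and Tang, whose switching rule reads only the attitude. If all smooth bounded references are to be tracked, the width has a positive lower limit for every nonspherical inertia $M$, even with exact measurements. Above an explicit width, tracking with exact measurements is globally exponential, uniformly in the reference. Below a second explicit width, some smooth periodic reference rate, in general a fast one, sustains a solution that switches forever. The critical half-width is found asymptotically as the kinematic gain $\lambda$ tends to zero. For the damping gain $kM$ it is $\frac{\pi\lambda}{4k}(\sqrt\kappa-1/\sqrt\kappa)$, where $\kappa$ is the condition number of $M$. For three distinct principal moments and narrow hysteresis, the switching solution can be made attracting, so that even almost global convergence is lost. This failure persists when the gyro bias observer is included with large gains.

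## 1. Introduction

A spacecraft that must recover from arbitrary attitude errors needs a globally convergent controller. Continuous feedback cannot globally stabilize an attitude, and continuous quaternion feedback may cause unwinding [2]. The standard remedy is to select one of the two quaternions of the target by hysteresis [3].

The width of the hysteresis is usually regarded as a trade-off between noise rejection and unwinding. For the energy-based controller of [3], every switch lowers the Lyapunov function, so an arbitrarily small positive width suffices without noise. The backstepping controller of [3] retains this decrease by including the angular velocity in the switching rule. The sliding controllers of [6, 7] use the sign of the quaternion and cancel the gyroscopic torque.

The controller of [1] combines these ingredients differently. It has the passivity-based structure of [4, 5], its sliding variable contains the quaternion logarithm, and its switching rule reads only the attitude. Global exponential convergence is asserted in [1, Section 5] with no lower bound on the width, because both modes contract in a common metric. However, the logarithm and the sliding variable jump at each switch, and that argument does not account for the jumps.

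This raises the question of how wide the hysteresis must be when there is no noise. Dwell-time conditions for destabilizing jumps [8] do not directly answer it, because a fast body crosses the hysteresis band arbitrarily quickly. The approach taken here compares the gain at a switch with the dissipation needed to cross the band. A lower limit on the width caused by the inertia does not appear to have been identified before.

There are three contributions. First, an explicit width is shown to give global exponential tracking with exact measurements. Second, periodic switching solutions are constructed below a second explicit width, and the critical width is determined to first order in $\lambda$. Third, for three distinct principal moments and narrow hysteresis, these solutions are made attracting. They then disprove the assertion of [1] for its complete observer-controller. The stabilization borrows the synthesis of parameter-dependent rotations from ensemble control [9] and the idea of periodic output feedback from [10].

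Section 2 gives the preliminaries. Sections 3 and 4 treat wide and narrow hysteresis, and Section 5 adds the bias observer. Section 6 evaluates the bounds for the spacecraft of [1], and Section 7 concludes.

## 2. Problem Formulation and Definitions

### 2.1 Summary of Tools

Two standard facts are used. First, if some vectors generate the Lie algebra of a connected Lie group, then every group element is a finite product of elements of their one-parameter subgroups [11].

Second, suppose that a continuous solution switches from a smooth vector field $f^-$ to $f^+$ on crossing a surface $\{\varphi=0\}$ transversally. Then the flow map across the switch is smooth, and the switch contributes the saltation matrix
$$
I+\frac{(f^+-f^-)\nabla\varphi^T}{\nabla\varphi^Tf^-}\tag{1}
$$
to its derivative [12].

For $Y\in\mathbb R^{3\times3}$, define the shear $L(Y)=\begin{bmatrix}I&0\\Y&I\end{bmatrix}$.

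**Lemma 1 (Stabilization by shears).** *Let $\Phi_1,\Phi_2,\dots\in\mathbb R^{6\times6}$ have invertible upper right $3\times3$ blocks and $0<\det\Phi_j<1$. Then there are an even $N$ and matrices $Y_j$ such that $L(Y_N)\Phi_N\cdots L(Y_1)\Phi_1$ has spectral radius less than one.*

*Proof.* If $\Phi=\begin{bmatrix}A&B\\C&D\end{bmatrix}$, then $L(-DB^{-1})\Phi L(-B^{-1}A)$ has zero diagonal blocks. These shears can be absorbed into the $Y_j$, up to a conjugation of the product. Hence each $\Phi_j$ may be assumed to have zero diagonal blocks.

With $\Psi_j=\Phi_j\cdots\Phi_1$, the product equals $\Psi_NU_N\cdots U_1$, where $U_j=\Psi_j^{-1}L(Y_j)\Psi_j$. The matrix $U_j$ is an arbitrary upper block shear for odd $j$ and an arbitrary lower block shear for even $j$.

By Gaussian elimination, every matrix in $SL(6,\mathbb R)$ is a product of a bounded number of elementary matrices $I+tE_{ik}$, $i\ne k$. Each of these is a block shear or a commutator of two block shears. For large even $N$ one can therefore take $U_N\cdots U_1=(\det\Psi_N)^{1/6}\Psi_N^{-1}$. The product is then $(\det\Psi_N)^{1/6}I$. ∎

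### 2.2 Spacecraft Rotational Dynamics

Let $S(x)y=x\times y$ and $J(q)x=q\otimes(0,x)$, and let $R(q)$ be the rotation matrix of $q\in\mathcal S^3$. For a unit vector $v$, write $\operatorname{Exp}(tv)=(\cos t,\,v\sin t)$. The spacecraft obeys
$$
\dot q=\tfrac12J(q)\omega,\qquad M\dot\omega=S(M\omega)\omega+\tau .
$$
The inertia $M=M^T>0$ has principal moments $m_1\le m_2\le m_3$. Put $\kappa=m_3/m_1$ and $\|x\|_M=(x^TMx)^{1/2}$.

### 2.3 Measurements

In Sections 3 and 4, both $q$ and $\omega$ are measured exactly. In Section 5 the gyro reads $\omega_g=\omega+b$, with a constant unknown bias $b$.

### 2.4 Tracking Error Dynamics and Control Objectives

A reference is given by a smooth rate $\omega_d$ and $\dot q_d=\frac12J(q_d)\omega_d$. The errors $e=q_d^{-1}\otimes q=(e_0,e_v)$ and $w=\omega-R^T(e)\omega_d$ satisfy $\dot e=\frac12J(e)w$.

Fix the half-width $\delta\in(0,1)$ and put
$$
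\alpha=\arcsin\delta,\qquad r_\pm=\tfrac\pi2\pm\alpha .
$$
The variable $h\in\{-1,1\}$ starts with $he_0\ge0$ and changes sign when $he_0$ reaches $-\delta$. At a tangential contact, it may also keep its value, provided that $he_0\geq-\delta$ continues to hold.

Write $he=\operatorname{Exp}(z)$, where $z=rn$, $\|n\|=1$ and $0\le r\le r_+$. Then $\dot z=\frac12G(z)w$, with
$$
G(z)=I+S(z)+(1-r\cot r)S^2(n).
$$
With an exact gyro, the switching controller of [1] is
$$
\begin{aligned}
\tau&=M\dot\omega_r-S(M\omega)\omega_r-\tfrac12z-(K-2\lambda P_a)s,\\
\omega_r&=-2\lambda z+R^T(e)\omega_d,\qquad s=\omega-\omega_r=w+2\lambda z .
\end{aligned}\tag{2}
$$
Here $\lambda>0$, $K=K^T>0$, $P_a$ is the skew-symmetric part of $MG(z)$, and $\dot\omega_r$ is the derivative at constant $h$. Between switches,
$$
M\dot s=\big(S(M\omega)+2\lambda P_a-K\big)s-\tfrac12z,\tag{3}
$$
$$
\dot r=-\lambda r+\tfrac12n^Ts,\qquad \|\dot n\|\le\frac{\|s\|}{2\sin r}.\tag{4}
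$$
Therefore $W=(\|s\|_M^2+r^2)^{1/2}$ satisfies
$$
W\dot W=-s^TKs-\lambda r^2\le-\mu W^2,\qquad \mu=\min\{\lambda,\lambda_{\min}(M^{-1}K)\}.\tag{5}
$$

At a switch $(e,w)$ is continuous, while $z$ jumps from $r_+n$ to $-r_-n$. Since $r$ reaches $r_+$ from below,
$$
s^+=s^--2\pi\lambda n,\qquad n^Tw\ge0,\tag{6}
$$
where $n$ is the axis just before the switch.

The objective is $W\to0$ for every initial condition and every reference. A *switching cycle* is a periodic solution $(e,w,h)$, under a smooth periodic $\omega_d$, that switches in every period and always does so transversally. Its attitude error angle is $\pi-2\alpha$ at each switch, so its existence rules out the objective.

The results are expressed through
$$
g(n)=\Big(n^TMn-\frac1{n^TM^{-1}n}\Big)^{1/2},\qquad F(x)=\frac{x^TKx}{\|x\|_M},
$$
and the three angles
$$
\underline\alpha=\frac{\pi\lambda}2\max_n\frac{g(n)}{F(n)},\qquad
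\alpha_c=\frac{\pi\lambda}2\max_{n,v}\frac{g(n)\,n^Tv}{F(v)},\qquad
\overline\alpha=\frac{\pi\lambda}2\max_{n,v}\frac{g(n)}{F(v)},\tag{7}
$$
where $n,v$ range over unit vectors. Clearly $\underline\alpha\le\alpha_c\le\overline\alpha$. By the Cauchy–Schwarz inequality, $g$ vanishes exactly on the principal axes. Thus all three angles are zero for spherical inertia and positive otherwise.

## 3. Global Exponential Tracking with Wide Hysteresis

The following lemma identifies what a switch can add to the sliding variable.

**Lemma 2 (Gain at a switch).** *At every switch,*
$$
\|s^+\|_M\le\|s^-\|_M+2\pi\lambda g(n),\qquad \|s^-\|_M\ge\pi\lambda\sqrt{m_1}.
$$
*Moreover, for any unit $n$, every number in $(0,g(n))$ equals $-n^TMu$ for some $u$ with $\|u\|_M=1$ and $n^Tu>0$.*

*Proof.* Put $n'=n-M^{-1}n/(n^TM^{-1}n)$. Then $n^Tn'=0$ and $\|n'\|_M=g(n)$. Whenever $n^Tx\ge0$,
$$
-n^TMx=-\frac{n^Tx}{n^TM^{-1}n}-n'^TMx\le g(n)\|x\|_M .
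$$
By (6), this applies to $x=\frac12(s^++s^-)=w+2\lambda\alpha n$. Hence
$$
\|s^+\|_M^2-\|s^-\|_M^2=-4\pi\lambda\,n^TMx\le2\pi\lambda g(n)\big(\|s^+\|_M+\|s^-\|_M\big),
$$
which gives the first inequality. The second follows from $n^Ts^-\ge2\lambda r_+\ge\pi\lambda$.

For the last claim, the set $\{\|u\|_M=1,\ n^Tu>0\}$ is connected. On it, $-n^TMu$ is negative at $n/\|n\|_M$ and tends to $g(n)$ as $u\to-n'/g(n)$. ∎

**Theorem 3 (Global exponential convergence).** *Suppose that*
$$
\alpha>\min\{\overline\alpha,\ \alpha_c+4\overline\alpha^{\,2}\}.\tag{8}
$$
*Then there are $C,\beta>0$, depending only on $M,K,\lambda,\delta$, with the following property. For every reference and initial condition, each solution under (2) switches at most $1+CW(0)$ times and satisfies*
$$
W(t)\le Ce^{-\beta t}W(0),\qquad t\ge0.
$$

*Proof.* The proof has three steps. Let $t_1<t_2<\cdots$ be the switching times and $\sigma_j^\pm=\|s(t_j^\pm)\|_M$. Let $t_j'$ be the last time in $[t_j,t_{j+1})$ at which $r=r_-$, and put $I_j=\int_{t_j'}^{t_{j+1}}F(s)\,dt$.

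*Step 1: the loss between switches.* On $(t_j,t_{j+1})$ define $E=(W^2-r_+^2)^{1/2}$. It is well defined and positive, because $W$ decreases and the final value of $E$ is $\sigma_{j+1}^->0$. Also $E\le\|s\|_M$, since $r\le r_+$. By (5), $\dot E\le-F(s)$ and $\dot E\le-\mu E$. Thus
$$
\sigma_{j+1}^-\le\sigma_j^+-I_j,\qquad \sigma_{j+1}^-\le e^{-\mu(t_{j+1}-t_j)}\sigma_j^+.\tag{9}
$$

*Step 2: the loss exceeds the gain.* All integrals in this step are over $[t_j',t_{j+1}]$. Let $n_*=n(t_{j+1}^-)$, $f=\min_{\|v\|=1}F(v)$ and $\ell=\int\|s\|\,dt$. By (4),
$$
4\alpha\le\int n^Ts\,dt\le\ell\le I_j/f.\tag{10}
$$
The claim is that, for some $\theta\in(0,1)$ depending only on $M,K,\lambda,\delta$,
$$
2\pi\lambda g(n_*)\le\theta I_j.\tag{11}
$$
If $\alpha>\overline\alpha$, this follows from (10) and $2\pi\lambda g(n_*)\le4\overline\alpha f$.

Otherwise $\alpha_c+4\overline\alpha^{\,2}<\alpha\le\overline\alpha$, which forces $\alpha<1/4$. Then $\sin r\ge\frac12$ on the interval, and (4) gives $\|n-n_*\|\le\ell$. Hence
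$$
4\alpha\le\int n_*^Ts\,dt+\ell^2 .
$$
By (7), $2\pi\lambda g(n_*)\,n_*^Ts\le4\alpha_cF(s)$. If (11) fails, it follows that $\int n_*^Ts\,dt\le4\alpha_c/\theta$ and $\ell\le4\overline\alpha/\theta$. Therefore $\alpha\le\alpha_c/\theta+4\overline\alpha^{\,2}/\theta^2$, which is false for $\theta$ close to one. This proves (11).

*Step 3: convergence.* Lemma 2 and (9)–(11) give
$$
\sigma_{j+1}^+\le\sigma_j^+-4(1-\theta)\alpha f,\qquad
\sigma_{j+1}^+\le\theta\sigma_j^++(1-\theta)\sigma_{j+1}^-.\tag{12}
$$
Lemma 2 also gives a constant $C_1\geq1$ with $\sigma_j^+\le W(t_j^+)\le C_1\sigma_j^-$. Since $\sigma_1^-\le e^{-\mu t_1}W(0)$, the first inequality in (12) bounds the number of switches as stated. In particular, solutions exist for all time.

With $x=\mu(t_{j+1}-t_j)$, these estimates yield
$$
\sigma_{j+1}^+\le\psi(x)\sigma_j^+,\qquad \psi(x)=\min\{\theta+(1-\theta)e^{-x},\ C_1e^{-x}\}.
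$$
The function $-x^{-1}\ln\psi(x)$ is continuous and positive on $(0,\infty)$, and it is bounded away from zero at both ends. Hence $\psi(x)\le e^{-\beta x/\mu}$ for some $\beta\in(0,\mu]$. By induction and (9), $\sigma_j^-\le C_1e^{-\beta t_j}W(0)$. Finally, (5) gives $W(t)\le C_1^2e^{-\beta t}W(0)$. ∎

*Remark (Source of the gain).* A switch can add energy because the jump direction $n$ is not orthogonal to the switching surface in the metric $M$. If $\omega_r$ in (2) is replaced by $-2\lambda M^{-1}z+R^T(e)\omega_d$, then $W\dot W=-s^TKs-\lambda z^TM^{-1}z$. A switch now changes $\|s\|_M^2$ by $-4\pi\lambda(n^Tw+2\lambda\alpha\,n^TM^{-1}n)<0$. With exact measurements, this variant is globally exponentially convergent for every $\delta\in(0,1)$.

## 4. Persistent Switching with Narrow Hysteresis

The reference enters (3) only through the term $S(MR^T(e)\omega_d)s$, which turns $s$ without changing $\|s\|_M$. In this section it is used to make $s$ cross the band in a direction of low dissipation and meet the switching surface in a direction of high gain.

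Fix a smooth $\chi\ge0$ with unit integral and compact support in $(0,1)$. A *pulse* is a term $\eta^{-1}\chi((t-t_0)/\eta)\,p$ added to $\omega_d$, where $p\in\mathbb R^3$. In the time variable $(t-t_0)/\eta$, the equations are smooth in $\eta$ at $\eta=0$. Thus, at constant $h$, the flow across the pulse converges locally in $C^1$, as $\eta\to0$, to the *kick*
$$
(e,s)\mapsto(e,Q_p(e)s),\qquad Q_p(e)=\exp\big(M^{-1}S(MR^T(e)p)\big).\tag{13}
$$
At a given $e$, every rotation of the metric $M$ has this form.

Variations of $(e,w)$ are denoted by $(\xi,\zeta)$, the perturbed state being $(e\otimes\operatorname{Exp}(\xi/2),\,w+\zeta)$.

**Lemma 4 (Shears produced by the reference).** *Let $m_1<m_2<m_3$, and fix a state $(e,w,h)$ with $s\ne0$. For every $Y$ with $s^TMY=0$, some finite composition of kicks fixes this state and has derivative $L(Y)$ there.*

*Proof.* Use principal axes. Conjugation by $M^{1/2}$ takes the exponent in (13) to $S(DR^T(e)p)$, where
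$$
D=M^{3/2}/\sqrt{\det M}=\operatorname{diag}(d_1,d_2,d_3).
$$
The first-order jets at $e$ of maps $\mathcal S^3\to SO(3)$ form a connected Lie group under pointwise multiplication. Its Lie algebra consists of pairs $(a,A)$, representing $\xi\mapsto S(a+A\xi)$, with bracket
$$
[(a,A),(a',A')]=\big(a\times a',\ S(a)A'-S(a')A\big).
$$
The kicks are the exponentials of $(Dx,DS(x))$, where $x=R^T(e)p$ is arbitrary. Let $X_1,X_2,X_3$ be these generators for the coordinate vectors. Direct computation gives
$$
[X_1,X_2]-\frac{d_1d_2}{d_3}X_3=\Big(0,\ \frac{d_1(d_3^2-d_2^2)E_{21}-d_2(d_3^2-d_1^2)E_{12}}{d_3}\Big),\tag{14}
$$
and the cyclic analogues hold.

The matrices $A$ for which $(0,A)$ lies in the generated algebra form a subspace invariant under left multiplication by every $S(a)$. Products of such matrices span $\mathbb R^{3\times3}$, so this subspace is a left ideal. Both coefficients in (14) are nonzero, so the ideal contains every $E_{i1}$ and $E_{i2}$. A cyclic analogue supplies every $E_{i3}$. Hence the kicks generate the whole algebra, and by Section 2.1 they realize every jet.

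In particular, they realize $s\mapsto Q(e)s$ with $Q=I$ at the given attitude and with any prescribed derivative. The resulting variation is $\zeta\mapsto\zeta+dQ(\xi)s$. Infinitesimal rotations of $s$ fill the plane $\{y:s^TMy=0\}$, which proves the claim. ∎

For unit vectors $n,v$ with $n^Tv>\delta$, define
$$
\phi=\arcsin\frac{\delta}{n^Tv},\qquad a_h=(0,n)\otimes\operatorname{Exp}(h\phi v),\qquad h=\pm1 .
$$
The scalar part of $a_h$ is $-h\delta$, so $a_h$ lies on the switching surface of mode $h$. Let $n_h$ be the normalized vector part of $ha_h$.

**Theorem 5 (Switching cycles).** *Suppose that, for some such $n,v$,*
$$
2\phi F(v)<\pi\lambda\min\{g(n_1),g(n_{-1})\}.\tag{15}
$$
*This holds, in particular, whenever $\alpha<\underline\alpha$.*

*(a) The closed loop under (2) has a switching cycle on which $|e_0|<2\delta$.*

*(b) Suppose also that $m_1<m_2<m_3$ and*
$$
\operatorname{tr}(M^{-1}K)+\lambda>\lambda(\pi+2\alpha)\tan\alpha,\tag{16}
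$$
*the latter being automatic for $\alpha\le1/4$. Then the reference and the cycle can be chosen so that the cycle is locally exponentially stable in $(e,w)$.*

*Proof.* For $v=n$ one has $\phi=\alpha$ and $n_h=hn$, so $\alpha<\underline\alpha$ implies (15). The rest of the proof has four steps. The first two prove (a), and the last two prove (b).

*Step 1: the high-speed limit.* For small $\varepsilon>0$ write
$$
s=(\varepsilon^{-1}+\varsigma)u,\qquad \|u\|_M=1,\qquad \nu=\varepsilon\omega_d,
$$
and use the time $t/\varepsilon$. The closed loop extends smoothly to $\varepsilon=0$, where it becomes
$$
e'=\tfrac12J(e)u,\qquad Mu'=S\big(M(u+R^T(e)\nu)\big)u,\qquad \varsigma'=-u^TKu.\tag{17}
$$
The terms of order $\varepsilon$ do not involve $\nu$. The switch (6) at $a_h$ also extends smoothly, and at $\varepsilon=0$ it reads
$$
u^-=u^+,\qquad \varsigma^-=\varsigma^++2\pi\lambda\,n_h^TMu^+ .
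$$

For the constant rate $\nu=-R(e(0))u(0)$, the solution of (17) has constant $u$ and $e(t)=e(0)\otimes\operatorname{Exp}(tu/2)$. Call this a *coast*. The coast with direction $v_h^0=hv/\|v\|_M$ and duration $T^0=4\phi\|v\|_M$ leads from $a_{-h}$ to $a_h$ and lowers $\varsigma$ by $4\phi F(v)$. Along it $(he_0)'<0$, and in particular $n_h^Tv_h^0>0$.

By (15) and Lemma 2, there is $u_h^0$ with
$$
\|u_h^0\|_M=1,\qquad n_h^Tu_h^0>0,\qquad -2\pi\lambda\,n_h^TMu_h^0=4\phi F(v).\tag{18}
$$
A switch in this direction restores exactly what the coast dissipated. The signs in (18) show that $u_h^0$ is not parallel to $n_h$.

*Step 2: closing the cycle.* For $h=\pm1$, take unknowns $u_h,v_h,T_h$ near $u_h^0,v_h^0,T^0$, with $\|u_h\|_M=\|v_h\|_M=1$, and an unknown $p_h\in\mathbb R^3$. Leg $h$ runs in mode $h$ from $(e,u,\varsigma)=(a_{-h},u_{-h},0)$. In the scaled time, its reference has three parts:

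1. A pulse of length $\eta$ whose kick takes $u_{-h}$ to $v_h$.
2. The constant rate $\nu=-R(a_{-h})v_h$, for time $T_h$.
3. A pulse of length $\eta$ with vector $p_h$.

The nominal $p_h$ turns $v_h^0$ into $u_h^0$ along the shorter arc in their plane. The constant rate is ramped smoothly from zero during the first pulse and back to zero during the second.

The exponential map of $SO(3)$ is regular at angles up to $\pi$. Hence the first pulse can be chosen smoothly in $(u_{-h},v_h)$, and the final direction is a submersive function of $p_h$.

Require that the switch (6) take the end of leg $h$ to $(a_h,u_h,0)$. These equations are smooth in $(\varepsilon,\eta)$. At $(0,0)$ they are
$$
a_{-h}\otimes\operatorname{Exp}(T_hv_h/2)=a_h,\qquad
T_hv_h^TKv_h=-2\pi\lambda\,n_h^TMu_h,\qquad
u_{\rm end}=u_h,
$$
and the nominal values solve them.

The first equation has full rank in $(v_h,T_h)$ because $0<2\phi<\pi$. The second has full rank in $u_h$ because $u_h^0$ is not parallel to $n_h$. The third has full rank in $p_h$. The derivative is block triangular, hence surjective. The implicit function theorem gives a solution for all small $\varepsilon,\eta>0$.

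No leg meets its switching surface early. During the first pulse $he_0$ stays near $\delta$, and during the coast $(he_0)'<0$. During the last pulse $u$ stays near an arc of positive combinations of $v_h^0$ and $u_h^0$, so $n_h^Tu>0$ and again $(he_0)'<0$. The two legs thus form a switching cycle, with $|e_0|<2\delta$ for small $\varepsilon,\eta$. Placing the time origin on a coast where $he_0>0$ respects the initialization of $h$. This proves (a).

*Step 3: the variational equation.* Keep the reference fixed, and let $\Phi_h$ be the transition matrix of $(\xi,\zeta)$ along leg $h$. In the variables $(e,\varepsilon w)$ and the time $t/\varepsilon$, the limiting equations are the first two of (17), with $u$ replaced by $\varepsilon w$. Along the nominal coast, their linearization is
$$
\xi'=-S(v_h^0)\xi+\bar\zeta,\qquad M\bar\zeta'=-S(v_h^0)M\xi',
$$
where $\bar\zeta$ is the variation of $\varepsilon w$. The upper right block of the coast's transition matrix is therefore
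$$
\int_0^{T^0}e^{-tA_h}\,dt,\qquad A_h=S(v_h^0)+M^{-1}S(v_h^0)M .
$$
For fixed $v$, it is singular only for a discrete set of $T^0$. A small change of $n$ at the outset changes $T^0$ and preserves (15), so this set can be avoided. The derivatives of kicks are invertible and block lower triangular. Hence $\Phi_h$ has an invertible upper right block for small $\varepsilon,\eta$.

With respect to the standard volume on $\mathcal S^3\times\mathbb R^3$, the flow of $(e,w)$ has divergence
$$
-\operatorname{tr}(M^{-1}K)-\lambda(1+2r\cot r).
$$
Indeed, $\dot w=\dot s-\lambda G(z)w$, and the gyroscopic terms in (3) contribute zero trace. Since $r\cot r$ decreases on $(0,\pi)$, condition (16) makes the divergence negative. Thus $0<\det\Phi_h<1$.

*Step 4: stabilization.* The switching surfaces depend only on $e$, and $\dot e$ is continuous. Each saltation matrix (1) is therefore a shear $L(Y_0)$.

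At each switch $s^-$ and $s^+$ are linearly independent, because their difference is parallel to $n_h$ and $u_h$ is not. Any matrix $Y$ can thus be written as
$$
Y=Y_++Y_0+Y_-,\qquad (s^\pm)^TMY_\pm=0 .
$$
Insert the kicks of Lemma 4 shortly before and shortly after the switch, projecting $Y_\pm$ onto the planes allowed at those times. The cycle is unchanged. As the insertion times approach the switch, the combined derivative tends to $L(Y)$.

Do this at $N$ consecutive switches, with the matrices that Lemma 1 gives for the alternating sequence of the two $\Phi_h$, and repeat periodically. For insertion times close enough to the switches, the derivative of the period map has spectral radius less than one.

Finally, fix these times and replace the kicks by short consecutive pulses. The new period map is arbitrarily close in $C^1$ to the previous one. It therefore has a nearby exponentially stable fixed point, which proves (b). ∎

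**Corollary 6 (Critical width).** *Fix a nonspherical $M$, a gain $K$ and $\theta\in(0,1)$. For all sufficiently small $\lambda$, the conclusion of Theorem 3 holds whenever $\alpha\ge\alpha_c/\theta$, and a switching cycle exists whenever $0<\alpha\le\theta\alpha_c$. The cycle can be made exponentially stable if the principal moments are distinct. For $K=kM$,*
$$
\alpha_c=\frac{\pi\lambda}{4k}\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big),\qquad
\underline\alpha=\frac{\pi\lambda}{2k}\,\frac{\kappa-1}{\kappa+1}.\tag{19}
$$

*Proof.* Both $\alpha_c$ and $\overline\alpha$ are positive multiples of $\lambda$, so (8) gives the first claim.

For the second, let $n,v$ attain the maximum defining $\alpha_c$. Then $\pi\lambda g(n)=2\alpha_cF(v)/n^Tv$. As $\lambda\to0$, uniformly for $\alpha\le\theta\alpha_c$, one has $\phi=(1+o(1))\alpha/n^Tv$ and $g(n_h)\to g(n)>0$. Hence (15) and (16) hold.

For $K=kM$, one has $\max_v n^Tv/F(v)=(n^TM^{-1}n)^{1/2}/k$. The formulas (19) then follow from the sharp Kantorovich inequality [13],
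$$
\max_{\|n\|=1}(n^TMn)(n^TM^{-1}n)=\frac{(\kappa+1)^2}{4\kappa}.\qquad∎
$$

*Remark (Large kinematic gain).* If $K=kM$, $\kappa>1$ and $\lambda\ge k(\kappa+1)/(\kappa-1)$, then $\underline\alpha\ge\pi/2$. In that case no $\delta\in(0,1)$ gives global tracking of all references.

The references in Theorem 5 come with no explicit rate bound. For narrow hysteresis, a rate independent of $\delta$ already suffices for a cycle, although its stability is not claimed.

**Theorem 7 (Cycles under a rate limit).** *Let the unit vector $n$ not be a principal axis, put $K'=K+I/(4\lambda)$, and let*
$$
\Omega>\frac{|n^TM^{-1}K'n|}{\|M(n\times M^{-1}n)\|}+\pi\kappa\lambda.\tag{20}
$$
*For every sufficiently small $\delta$, there is a switching cycle with $\|\omega_d\|\le\Omega$, $e=(0,n)+O(\delta)$ and $w=O(\sqrt\delta)$.*

*Proof.* At $e=e_*=(0,n)$ and $w=0$, equation (3) gives
$$
\dot w=h\pi\lambda M^{-1}\big[S(MR^T(e_*)\omega_d)+2\lambda P_a-K'\big]n .
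$$
There $\|G\|=\pi/2$, so in each mode a rate of norm at most $\pi\kappa\lambda$ cancels $2\lambda P_a$. A further rate, independent of $h$ and with norm equal to the fraction in (20), makes $n^T\dot w=0$. With their sum,
$$
\dot w=hc,\qquad n^Tc=0,\qquad n^TMc=-\pi\lambda\,n^TK'n\ne0 .
$$
The margin in (20) allows any sufficiently small $y$ in the plane $\Pi=\{y:n^TMy=0\}$ to be added to $\dot w$. Note that $\mathbb R^3=\Pi\oplus\mathbb Rc$.

Let $\delta x/2$ be the vector part of $e_*^{-1}\otimes e$, and divide both $w$ and $t$ by $\sqrt\delta$. Switching occurs at $h\,n^Tx=2$. The equations are smooth in $\sqrt\delta$, and at $\delta=0$ they reduce to $x''=hc+y$. Writing $x=x_\Pi+\rho c$ gives
$$
x_\Pi''=y,\qquad \rho''=h .
$$
Choose $y_0\in\Pi$ with $n^Ty_0=1$, and take $x_\Pi=4y_0\sin(\pi t/T)$. For large $T$, the required $y$ is small. The switches are transversal and occur at $T/6+jT$. Since $h$ has zero mean, $\rho''=h$ has a periodic solution.

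To continue this cycle to $\delta>0$, fix the values of $(x_\Pi,x_\Pi')$ at the two switches. The end conditions in $\Pi$ have full rank under smooth variations of $y$ inside the legs, since the double integrator is controllable. The other four conditions do not involve $y$:
$$
\begin{aligned}
\rho_2'&=\rho_1'+T_1,& \rho_2&=\rho_1+\rho_1'T_1+\tfrac12T_1^2,\\
\rho_1'&=\rho_2'-T_2,& \rho_1&=\rho_2+\rho_2'T_2-\tfrac12T_2^2 .
\end{aligned}
$$
They have full rank in $T_1$, $T_2$, $\rho_2$ and a common shift of $\rho_1',\rho_2'$.

Finally, make $\omega_d$ smooth by cutting it off in windows of scaled length $\eta$ around the switches. This preserves the rate bound. The implicit function theorem, with parameters $\sqrt\delta$ and $\eta$, closes the cycle, and transversality preserves its switching pattern. ∎

## 5. Switching Controller with Gyro Bias Estimation

The complete scheme of [1] evaluates (2), including $\dot\omega_r$, with $\hat\omega=\omega_g-\hat b$ in place of $\omega$. For the observer gain $k_oI$, the estimate is
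$$
\begin{aligned}
\hat b&=\bar b-k_oJ^T(q_f)q-2\lambda Mz,\\
\dot{\bar b}&=\tfrac12k_oJ^T(q_f)J(q)\hat\omega+\gamma k_oJ^T(q)q_f-2\lambda^2Mz,\\
\dot q_f&=\gamma(q-q_f),\qquad q_f(0)=q(0).
\end{aligned}\tag{21}
$$

**Theorem 8 (Persistence under bias estimation).** *Assume the hypotheses of Theorem 5(b), take its reference, and fix $B>0$. There is a nonempty open set of initial errors $(e,w)$ with the following property. For all sufficiently large $\gamma$ and $k_o$, every solution of the complete scheme starting in this set with $\|\hat b(0)-b\|\le B$ switches infinitely often and satisfies $|e_0(t)|<2\delta$ for all $t\ge0$.*

*Proof.* Let $T$ be the period of the stable cycle. In a suitable norm, the period map sends a small closed ball $\mathcal B$ around its fixed point into the interior of $\mathcal B$.

Add a torque disturbance $d$. The switches are transversal, and $\dot e_0$ depends only on the state. By continuous dependence, there is $d_0>0$ such that, if $\int_0^T\|d\|\,dt\le d_0$, every solution from $\mathcal B$ returns to $\mathcal B$ and switches as often as the cycle. It also satisfies $|e_0|<2\delta$ and $\|\omega\|\le\Omega_1$, for a fixed $\Omega_1$.

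The torque is affine in $\hat\omega$, with a bounded coefficient. Thus $\tilde b=\hat b-b$ acts as a disturbance with $\|d\|\le C_2\|\tilde b\|$. Differentiating (21) gives, between switches and at switches respectively,
$$
\dot{\tilde b}=-\tfrac12k_oJ^T(q_f)J(q)\tilde b-\lambda MG(z)s,\qquad
\tilde b^+=\tilde b^-+2\pi\lambda Mn .
$$
The symmetric part of $J^T(q_f)J(q)$ is $(q_f^Tq)I$.

Take $\gamma\ge\Omega_1$. As long as the disturbance bound has held in every period so far, $\|q-q_f\|\le\Omega_1/(2\gamma)\le\frac12$. The unforced error therefore decays at rate at least $k_o/4$. The integral of the forcing and the jumps total at most a constant $C_3$ per period, independent of $\gamma$ and $k_o$.

Enlarge $B$ so that $B\ge2C_3$. If $\|\tilde b\|\le B$ at the start of a period, then within that period
$$
\int\|d\|\,dt\le\frac{4C_2(B+C_3)}{k_o}<d_0
$$
for large $k_o$. The disturbance bound is thus never reached. At the end of the period, $\|\tilde b\|\le e^{-k_oT/4}B+C_3\le B$. Induction over the periods completes the proof. ∎

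## 6. Numerical Example

The spacecraft simulated in [1] has $M=\frac{10}{\sqrt{14}}\operatorname{diag}(1,2,3)$, $K=I$ and $\lambda=0.01$. The numbers below come from evaluating the formulas, not from simulation.

The Shisha–Mond inequality [14] states that $g(n)\le\sqrt{m_3}-\sqrt{m_1}$. Also $F(v)\ge1/\sqrt{m_3}$ for unit $v$. Hence $\overline\alpha<0.0533$. In the other direction, $n=(0.6,0,0.8)$ gives $g(n)/F(n)>2.95$, so $\underline\alpha>0.0463$.

| Half-width | Behavior with exact measurements |
|---|---|
| $0.054\le\delta<1$ | Global exponential tracking of every reference |
| $0<\delta\le0.046$ | An attracting switching cycle for some reference |

The value $\delta=0.3$ used in [1] is in the first range. A half-width matched to attitude noise of one degree, about $\delta=0.009$, is in the second. For $\lambda=0.07$, even $\delta=0.3$ admits an attracting cycle.

With $\lambda=0.01$ and $n=(1,\sqrt2,0)/\sqrt3$, condition (20) holds for $\Omega=9.3$ rad/s. This is far above the reference rate simulated in [1], and those simulations are not contradicted.

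## 7. Conclusions

For the quaternion-logarithm controller with attitude-only switching, the inertia imposes a lower limit on the hysteresis width. With exact measurements, arbitrarily narrow hysteresis gives global tracking of all references if and only if the inertia is spherical. Otherwise, the critical half-width is asymptotic to $\alpha_c$ as $\lambda\to0$. For three distinct principal moments, narrow hysteresis can trap an open set of solutions near a half-turn error, including when the bias observer is used with large gains.

Three limitations remain. At finite $\lambda$, there is a gap between conditions (8) and (15). The positive result assumes an exact gyro. The cycles use time-varying references designed for the given body, so the width required for set-point regulation or constant-rate tracking is not determined here.
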